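\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\Ei}{\mathbb E_\infty}
\newcommand{\mE}{{\bm E}}
\newcommand{\one}{\bm 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cls}{\langle\mathrm{cls}\rangle}

\title{A Two-Thirds Law and a Sharp Threshold\\ for Token Selection in Fully Trained Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of token embeddings in attention models mostly covers the early stages of training, or tasks in which one token reveals the label. We determine the embeddings at the end of training on noisy data. The model is the one-layer softmax classifier of Wu, Shevchenko, Oymak and Mondelli. All its parameters follow gradient flow together, from a random initialization and with weight decay $\kappa$. First, we fix the vocabulary and let the sequence length $T$ grow. For balanced, non-separable data whose token frequencies fluctuate on the scale $T^{-1/2}$, and for $T^{-1}\ll\kappa\ll T^{-3/4}$, the trained model performs bag-of-words logistic regression. A token with regression coefficient $\gamma_s$ receives attention proportional to $|\gamma_s|^{2/3}$, and its embedding has overlap proportional to $\gamma_s^{1/3}$ with the output vector. At $\kappa\asymp T^{-1}$ the attention solves an explicit convex program, which can create a sink on an uninformative token. Second, for symmetric naive Bayes data we compute a constant $\tau_c$ such that irrelevant tokens are discarded when $\kappa T^{3/2}\to\tau\ge\tau_c$ and kept when $0<\tau<\tau_c$. Third, without weight decay, for every vocabulary size and every $T\ge2$, the population flow on naive Bayes data converges to the Bayes classifier with exactly uniform attention. On such data, token selection at convergence is therefore an effect of regularization.
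\end{abstract}

\section{Introduction}

A trained attention layer stores two numbers in the embedding of each token: how much the token is attended to, and what it contributes when attended to. Wu et al.~\cite{wu} asked how these numbers reflect the statistics of the training data. They studied the classifier
\begin{equation}\label{eq:f}
f(X)=\frac{\sum_{i=1}^T\exp(p^\top E_{x_i})\,E_{x_i}^\top v}{\sum_{j=1}^T\exp(p^\top E_{x_j})},
\end{equation}
where $X=[x_1,\dots,x_T]$, $E_s$ embeds the token $s$, $p$ embeds the $\cls$ token, and $v$ is the output vector. In their experiments all parameters are trained to convergence on noisy data. The \emph{value} $E_s^\top v$ then increases with the signed association between $s$ and the label, and the \emph{score} $E_s^\top p$ increases with its magnitude.

Their theorems concern a different situation. The embeddings take one gradient step and are frozen. The analysis of $p$ then assumes that each sequence has exactly one token that determines the label, and that $p$ converges in direction. This leaves two questions open:
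\begin{quote}\centering
\emph{Which statistic of the data do the embeddings encode when joint training has converged?}

\emph{When many tokens carry partial evidence, what makes attention select among them?}
\end{quote}
We answer both for gradient flow on all the parameters of \eqref{eq:f}, with weight decay $\kappa\ge0$. Convergence of the flow is part of each conclusion.
\begin{itemize}
\item On long sequences, with no independence assumption on the tokens, the embeddings encode the coefficients $\gamma^*$ of bag-of-words logistic regression. For $T^{-1}\ll\kappa\ll T^{-3/4}$, attention and squared embedding norms are proportional to $|\gamma_s^*|^{2/3}$, and values are proportional to $(\gamma^*_s)^{1/3}$. For $\kappa\asymp T^{-1}$, attention solves a convex program (Theorem~\ref{thm:main}).
\item On naive Bayes data, the family used in the synthetic experiments of \cite{wu}, the same law holds down to $\kappa\gg T^{-3/2}$. At $\kappa\asymp T^{-3/2}$ we find the limit exactly, including the effect of sampling noise (Theorem~\ref{thm:nb}), and the threshold at which irrelevant tokens lose all attention (Corollary~\ref{cor:threshold}).
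\item For $\kappa=0$ and naive Bayes data of any length and vocabulary size, the values converge to scaled log-likelihood ratios and \emph{no token is selected}: all scores become equal (Theorem~\ref{thm:zero}).
\end{itemize}

\section{Related work}

\paragraph{Implicit bias and token selection.}
With fixed embeddings, gradient methods on attention converge to max-margin token selectors under conditions on the data or the initialization \cite{tarzanagh1,tarzanagh2,vasudeva}. Wu et al.~\cite{wu} obtain a result of this type after one step on the embeddings. Varre et al.~\cite{varre} show that training values and scores together drives a softmax to a one-hot vector. Attention is also known to find a single planted token \cite{marion}. In our setting the labels are noisy and the evidence is spread over the sequence. The parameters then have a finite limit, in which attention is graded.

\paragraph{Training dynamics of embeddings.}
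Lu et al.~\cite{lu} relate the score of a topic word to its embedding norm, assuming one topic word per sentence and treating the other words as frozen. Their identity is a precursor of the equality between attention and squared norm in \eqref{eq:law}. Recent work expresses early-stage weights or gradients through corpus statistics \cite{im,yao}. Chen et al.~\cite{chen} explain cycles of focusing and dilution of attention by linearizing around successive critical points. To our knowledge, no earlier result identifies the limit of the joint flow on noisy data.

\paragraph{Weight decay, long sequences and sinks.}
Weight decay on a matrix factorization acts as a nuclear norm \cite{bach}, also inside attention layers \cite{kobayashi}. Products of three linear factors induce an $\ell_{2/3}$ bias \cite{gunasekar}. Here the exponent $2/3$ comes from the normalization of the softmax. The near-linearity of softmax attention on long prompts is studied in \cite{boursier}. In our problem the linear limit leaves the attention weights undetermined, and lower-order terms decide them. Attention sinks were reported in \cite{xiao} and are necessary for certain tasks \cite{ranmilo}. Section~\ref{sec:examples} gives a sink produced by training, with an explicit mass.

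\section{Problem setup}\label{sec:setup}

\paragraph{Data model.}
The vocabulary $\cS$ has $m\ge2$ tokens. An example is a pair $(X,y)\in\cS^T\times\{-1,1\}$. We write $\hE$ for expectation under the training distribution, which may be the empirical distribution of a dataset or a population law. Let $\nu_s(X)$ be the fraction of positions of $X$ that hold $s$.

\paragraph{Architecture.}
The matrix $\mE\in\R^{m\times d}$ has rows $E_s^\top$. With scores $a=\mE p$ and values $u=\mE v$, the model \eqref{eq:f} is
\[
f(X)=\sum_sQ_s(X)u_s,\qquad Q_s(X)=\frac{\nu_s(X)e^{a_s}}{\sum_{s'}\nu_{s'}(X)e^{a_{s'}}}.
\]

\paragraph{Optimization problem.}
Let $\Theta=(\mE,p,v)$. Norms are Euclidean or Frobenius, and $\sigma(z)=1/(1+e^{-z})$. We study
\begin{equation}\label{eq:flow}
\dot\Theta=-\nabla\cL_\kappa(\Theta),\qquad \cL_\kappa=\cL+\frac\kappa2\|\Theta\|^2,\qquad \cL=\hE\log(1+e^{-yf(X)}).
\end{equation}
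The vectors $E_s,p,v$ are initialized independently from $\mathcal N(0,I/d)$. The vector $v$ is trained, as in the experiments of \cite{wu}; their theory keeps it fixed.

\paragraph{Statistics of the tokens.}
The statistic found in \cite{wu} after one step is $\alpha_s=\hE[y\nu_s]$. At convergence another statistic takes its place. Fix $\cS$ and a probability vector $\pi$ with positive entries, and define the frequency fluctuations
\[
Z_s=\sqrt T\,(\nu_s/\pi_s-1).
\]
Since $\pi^\top Z=0$, we may take regression coefficients in $\cG=\{\gamma\in\R^m:\one^\top\gamma=0\}$. We consider training distributions indexed by $T\to\infty$.

\begin{assumption}\label{asm}
(i) $\sup_T\hE\|Z\|^j<\infty$ for every $j$, and $\hE y=O(T^{-1/2})$.
(ii) The law of $(Z,y)$ converges weakly to a law $\mathbb P_\infty$, with expectation $\Ei$, and $\Ei[yZ]\ne0$.
(iii) $\mathbb P_\infty\big(y(b+\gamma^\top Z)<0\big)>0$ for every nonzero $(b,\gamma)\in\R\times\cG$.
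\end{assumption}

Thus the classes are balanced, and the token counts vary on the central limit scale. The counts are informative but do not separate the classes. The tokens may be dependent, the dataset may be finite, and no logistic model has to be correct.

By (iii), the risk $\cR(b,\gamma)=\Ei\log(1+e^{-y(b+\gamma^\top Z)})$ is coercive and has a positive definite Hessian on $\R\times\cG$. Let $(b^*,\gamma^*)$ be its minimizer. We have $\gamma^*\neq0$: otherwise $b^*=0$ and $\Ei[yZ]\perp\cG$, which together with $\pi^\top Z=0$ contradicts (ii). Define the residual $r_{b,\gamma}$ and a second-order statistic $\omega$ by
\[
r_{b,\gamma}=\frac{1+y}2-\sigma(b+\gamma^\top Z),\qquad \omega=\Ei\big[r_{b^*,\gamma^*}ZZ^\top\big]\gamma^*.
\]
The vector $\omega$ vanishes when the logistic model is correct under $\mathbb P_\infty$. Finally, let
\[
\mu_s=\frac{\pi_se^{a_s}}{\sum_{s'}\pi_{s'}e^{a_{s'}}},\qquad N(\mu)=\Big(\sum_{s:\gamma_s^*\ne0}(\gamma^*_s/\mu_s)^2\Big)^{1/2}.
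\]
We call $\mu_s$ the \emph{attention mass} of $s$. It equals $Q_s(X)$ when $\nu(X)=\pi$, and uniform attention corresponds to $\mu=\pi$. The function $N$ is convex on the probability simplex $\Delta$, with values in $(0,\infty]$.

\section{Main theoretical results}\label{sec:main}

\subsection{Weight decay selects tokens by a two-thirds law}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, and let $d/\sqrt T\to\infty$, $\kappa T^{3/4}\to0$ and $\kappa T\to\tau\in(0,\infty]$. For each large $T$, the flow \eqref{eq:flow} converges. Its limit has the following properties as $T\to\infty$, in probability over the initialization.
\begin{enumerate}
\item $\hE(f-b^*-\gamma^{*\top}Z)^2\to0$ and $\mu_su_s/\sqrt T\to\gamma_s^*$. If $\gamma_s^*=0$, then $u_s/\sqrt T\to0$.
\item If $\tau=\infty$, then with $\Gamma=\sum_s|\gamma_s^*|^{2/3}$,
\begin{equation}\label{eq:law}
\mu_s\to\frac{|\gamma_s^*|^{2/3}}{\Gamma},\qquad
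\frac{\|E_s\|^2}{\|\mE\|^2}\to\frac{|\gamma_s^*|^{2/3}}{\Gamma},\qquad
\frac{E_s^\top v}{\sqrt T}\to\Gamma\,\mathrm{sign}(\gamma_s^*)|\gamma_s^*|^{1/3}.
\end{equation}
\item If $\tau<\infty$, the distance from $\mu$ to the solution set of the following convex program tends to zero:
\begin{equation}\label{eq:prog1}
\min_{\mu\in\Delta}\ \omega^\top\mu+\tau N(\mu).
\end{equation}
\end{enumerate}
\end{theorem}

Under \eqref{eq:law}, a token keeps a positive share of attention exactly when its regression coefficient is nonzero. This coefficient measures what the token adds given the other tokens. It can vanish when $\alpha_s$ does not, and conversely (Section~\ref{sec:examples}).

The exponents have a short explanation. Fitting the data fixes only the products $\mu_su_s\approx\sqrt T\gamma_s^*$. The weight decay term is then about $\kappa\|u\|=\kappa\sqrt T\,N(\mu)$, and $N$ is smallest at $\mu_s\propto|\gamma_s^*|^{2/3}$. Fluctuations of the softmax denominator add $\omega^\top\mu/\sqrt T$ to the loss, which gives \eqref{eq:prog1}. This reasoning concerns global minimizers only. The objective is nonconvex, and a token with little attention receives little gradient. The main task is to show that the flow cannot lose a useful token in this way.

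\begin{proof}[Proof sketch]
The flow converges to a critical point with positive semidefinite Hessian, and its loss beats $\log2$ by order $T^{-1/2}$. At any such point $\|v\|^2$ is polynomially large while $\|p\|^2=O(\log T)$. Stationarity then ties $\mu_s$ to $u_s^2/\|u\|^2$. An argument about the token with the lowest score gives $\min_s\mu_s\gtrsim T^{-1/2}$. This is enough attention to force every normal equation of the regression to hold in the limit. The remaining stationarity equations are the optimality conditions of \eqref{eq:prog1}. The full proof is in Appendices~\ref{app:stable} and~\ref{app:main}.
\end{proof}

\subsection{On naive Bayes data, selection sets in at a sharp threshold}

Let $y$ be uniform and, given $y$, let the tokens be independent with
\begin{equation}\label{eq:nb}
\mathbb P(x_i=s\mid y)=\pi_s\big(1+y\theta_s/\sqrt T\big),\qquad \pi^\top\theta=0,\quad\theta\ne0 .
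\end{equation}
Here $\theta_s/\sqrt T=\mathbb P(y=1\mid x_i=s)-\mathbb P(y=-1\mid x_i=s)$ is the quantity on the horizontal axes of the figures in \cite{wu}. The scaling keeps the Bayes error away from $0$ and $1/2$. Following \cite{wu}, a token with $\theta_s=0$ is called \emph{irrelevant}.

Under $\mathbb P_\infty$ we have $Z\mid y\sim\mathcal N(y\theta,\Sigma)$, where $\Sigma=\mathrm{diag}(1/\pi_s)-\one\one^\top$. The vector $\gamma^*_s=2\pi_s\theta_s$ satisfies $\Sigma\gamma^*=2\theta$. Hence $\mathbb P_\infty(y=1\mid Z)=\sigma(F)$ with $F=\gamma^{*\top}Z$. It follows that $(0,\gamma^*)$ minimizes $\cR$ and that $\omega=0$, so weight decay now competes with a smaller term. To describe it, set
\[
U=FZ-\frac{\Ei[\sigma'(F)FZ]}{\Ei[\sigma'(F)]},\qquad A=\Ei[\sigma'(F)UU^\top],\qquad \cI=\Ei[\sigma'(F)F^2].
\]

\begin{theorem}\label{thm:nb}
Train on $n$ independent examples from \eqref{eq:nb}, with $T/n\to\lambda\in[0,\infty)$, or on the population law, in which case $\lambda=0$. Let $d/\sqrt T\to\infty$, $\kappa T^{3/4}\to0$ and $\kappa T^{3/2}\to\tau\in(0,\infty]$. Then the flow converges, and item 1 of Theorem~\ref{thm:main} holds in probability. If $\tau=\infty$, so does \eqref{eq:law}. If $\tau<\infty$, then $\mu$ converges in distribution to the unique solution of
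\begin{equation}\label{eq:prog2}
\min_{\mu\in\Delta}\ \tfrac12\mu^\top A\mu+\xi^\top\mu+\tau N(\mu),\qquad \xi\sim\mathcal N(0,\lambda A).
\end{equation}
\end{theorem}

The first term of \eqref{eq:prog2} is minimized by uniform attention. The second comes from sampling noise and is minimized by putting all attention on one random token. The third is minimized by the two-thirds law.

Call $(\pi,\theta)$ \emph{symmetric} if some permutation of $\cS$ preserves $\pi$ and maps $\theta$ to $-\theta$. The synthetic model of \cite{wu} has this symmetry.

\begin{corollary}\label{cor:threshold}
In Theorem~\ref{thm:nb}, let $\lambda=0$ and $\tau<\infty$, and let $(\pi,\theta)$ be symmetric. There are $\bar w\in\R$ and $\Lambda>0$ such that $\mu_s/\pi_s$ converges in probability to the largest real root $w_s$ of
\begin{equation}\label{eq:quartic}
w^3(w-\bar w)=\Lambda\theta_s^2/\pi_s .
\end{equation}
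An irrelevant token has $w_s=0$ if and only if
\[
\tau\ \ge\ \tau_c:=\frac{\cI}{2}\cdot\frac{\big(\sum_s\pi_s^{1/2}|\theta_s|\big)^{1/2}}{\big(\sum_s\pi_s^{3/4}|\theta_s|^{1/2}\big)^3}.
\]
Among tokens with the same $\pi_s$, the limiting attention is strictly increasing in $|\theta_s|$, and the limit of $u_s/\sqrt T$ is odd and strictly increasing in $\theta_s$.
\end{corollary}

Since $a_s=\log(\mu_s/\pi_s)$ up to a common constant, the last statement gives the two qualitative shapes reported in \cite{wu}. The proofs are in Appendices~\ref{app:nb} and~\ref{app:cor}.

\subsection{Without weight decay, attention converges to uniform}

As $\tau\to0$ with $\lambda=0$, the solution of \eqref{eq:prog2} tends to $\pi$. The next theorem shows that this is exactly what happens at $\kappa=0$. It needs neither long sequences nor weak signals.

\begin{theorem}\label{thm:zero}
Fix $T\ge2$, $m\ge2$, $d\ge m+2$ and $\kappa=0$. Let $y$ be uniform and, given $y$, let the tokens be independent with law $q_y$, where $q_1\ne q_{-1}$ have full support.
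\begin{enumerate}
\item On the population loss, the flow \eqref{eq:flow} almost surely converges to a finite limit, at which
\[
E_s^\top v=T\log\frac{q_1(s)}{q_{-1}(s)},\qquad (E_s-E_{s'})^\top p=0\qquad\text{for all }s,s'\in\cS.
\]
\item On the first $n$ examples of an independent sample, almost surely the flow converges for all large $n$. The two quantities above, evaluated at its limit, tend to the same values as $n\to\infty$.
\end{enumerate}
\end{theorem}

The theorem covers the synthetic distribution of \cite{wu}. With enough data and no regularization, any selection seen on that distribution fades with further training.

\begin{proof}[Proof sketch]
The model is a ratio of two linear functions of $(e^{a_s}u_s,e^{a_s})_s$. This gives an identity that excludes spurious critical points. The difficulty is to exclude escape to infinity, which is the behavior in the max-margin theory. The same identity shows that the soft minimum of the scores feels a downward force that is at most quadratic in the gradient, hence integrable. The error terms caused by training $p$ and $v$ are controlled by the length of the trajectory, which is $O(L)$ inside a ball of radius $L$. The full proof is in Appendix~\ref{app:zero}.
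\end{proof}

\section{Examples}\label{sec:examples}

Both examples have three tokens and uniform $\pi$. We specify $\mathbb P_\infty$. Training distributions satisfying Assumption~\ref{asm} are obtained by truncating $Z$ and rounding the counts $(T+\sqrt TZ_s)/3$.

\paragraph{The first step and the limit select different tokens.}
Let $y$ be uniform and $Z\mid y\sim\mathcal N(y\theta,\theta\theta^\top+ee^\top)$, with $\theta=(1,0,-1)$ and $e=(1,1,-2)$. The covariance maps $(2,-2,0)$ to $2\theta$, so $\gamma^*=(2,-2,0)$. Then \eqref{eq:law} gives $\mu\to(\frac12,\frac12,0)$. In contrast, $\sqrt T\alpha\to\theta/3$, so the first gradient step singles out tokens 1 and 3. At convergence token 3 is dropped, and token 2 takes half of the attention because it cancels the noise in token 1.

\paragraph{An attention sink.}
Let $\chi_1,\chi_2$ be independent uniform signs and $Z=\big(\frac{\chi_1-\chi_2}2,\frac{-\chi_1-\chi_2}2,\chi_2\big)$. Let $y=\chi_1$ if $\chi_2=-1$, and let $y$ be an independent uniform sign otherwise. A dataset of eight sequences realizes this law. One checks that $b^*=0$ and $\gamma^*=(1,-1,0)\log3$: the residual then has conditional mean $-\chi_1\chi_2/4$, which is orthogonal to $1$ and $Z$. It follows that $\omega=(\frac18,\frac18,-\frac14)\log3$. Solving \eqref{eq:prog1} gives
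\[
\mu_3\to\max\big\{1-\sqrt{\tau/\tau_0},\,0\big\},\qquad \tau_0=\frac{3}{16\sqrt2}.
\]
For small $\tau$, token 3 takes almost all the attention. Yet its count is independent of the label, its regression coefficient is zero, and $u_3/\sqrt T\to0$. The model uses it in the softmax denominator, to lower the confidence of unreliable predictions.

\section{Conclusions and limitations}

In the regimes studied here, the data determine the product of attention and value, and this product is a regression coefficient. The split between the two factors depends on weight decay, model misspecification and sampling noise. Attention ranks tokens by their regression coefficients when weight decay dominates. Otherwise it can be uniform, or concentrated on an uninformative token, with asymptotically the same predictions.

Theorems~\ref{thm:main} and~\ref{thm:nb} keep the vocabulary fixed as $T$ grows; only Theorem~\ref{thm:zero} allows $m\gg T$. The experiments of \cite{wu} use AdamW and $m>T$, so our agreement with them is qualitative, and we report no new experiments. We do not bound the training time or treat separable data. The conjecture of \cite{wu} that deeper models classify from statistics of token tuples is not addressed.

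\appendix

\paragraph{Additional notation.}
The positive constants $c,C$ may change from line to line. They do not depend on $T$, except in Lemma~\ref{lem:length} and Appendix~\ref{app:zero}, where $T$ is fixed. Put
\[
V=\|v\|^2,\qquad P=\|p\|^2,\qquad \zeta=p^\top v,\qquad r=\frac{1+y}2-\sigma(f).
\]
The negative gradients of $\cL$ with respect to $u$ and $a$ are
\[
G^u_s=\hE[rQ_s],\qquad G^a_s=\hE[rQ_s(u_s-f)].
\]
They satisfy $\one^\top G^u=\hE r$ and $\one^\top G^a=0$. We write $G=[G^u,G^a]$. By the chain rule,
\begin{equation}\label{eq:grad}
-\nabla_\mE\cL=G^uv^\top+G^ap^\top,\qquad-\nabla_p\cL=\mE^\top G^a,\qquad-\nabla_v\cL=\mE^\top G^u.
\end{equation}
The flow exists for all times, because $\int\|\dot\Theta\|^2dt\le\cL_\kappa(\Theta_0)$.

\paragraph{Properties of initialization.}
The Gram matrix of the $m+2$ initial vectors is $I+O_{\mathbb P}(d^{-1/2})$. If $d/\sqrt T\to\infty$, then with probability tending to one it is within a deterministic $o(T^{-1/4})$ of $I$. Whenever $T\to\infty$, we work on this event.

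\section{Technical lemmas}

We use three published results.
\begin{itemize}
\item[(R1)] A bounded gradient flow trajectory of a real-analytic function converges to a critical point \cite{loj}.
\item[(R2)] Consider a $C^1$ self-map of Euclidean space whose Jacobian is everywhere invertible. The points whose iterates converge to a fixed point at which the Jacobian has an eigenvalue of modulus greater than one form a null set \cite{lee}.
\item[(R3)] The real exponential field is o-minimal \cite{wilkie}. Hence \cite{dries} every definable family of nonempty sets has a definable selection. Moreover, in a definable family of functions of one real variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone.
\end{itemize}

Call $\Theta$ \emph{stable} if $\nabla\cL_\kappa(\Theta)=0$ and $\nabla^2\cL_\kappa(\Theta)\succeq0$. The perturbation in the next proof is standard for matrix factorizations \cite{bach}.

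\begin{lemma}\label{lem:stable}
Let $\kappa>0$ and $d\ge3$. The flow converges, and almost surely its limit is stable. At a stable point, the vectors $h=G^u/\kappa$ and $g=G^a/\kappa$ satisfy $\|h\|,\|g\|\le1$, $\one^\top g=0$, and
\begin{equation}\label{eq:stat}
\mE=hv^\top+gp^\top,\quad u=Vh+\zeta g,\quad a=\zeta h+Pg,\quad V=u^\top h,\quad P=a^\top g,\quad\zeta=a^\top h.
\end{equation}
\end{lemma}

\begin{proof}
The function $\cL_\kappa$ is analytic and coercive, so (R1) gives convergence. The time-one map of the flow has an invertible Jacobian, equal to $\exp(-\nabla^2\cL_\kappa)$ at a critical point. So (R2) gives stability.

By \eqref{eq:grad}, stationarity means $\mE=hv^\top+gp^\top$, $p=\mE^\top g$ and $v=\mE^\top h$. Multiplying by $p$ and $v$ gives \eqref{eq:stat}. Take a unit vector $e\perp p,v$, so that $\mE e=0$. Replacing $(\mE,v)$ by $(\mE+the^\top,v+te)$ leaves $a$ unchanged and adds $t^2h$ to $u$. The objective changes by $\frac12\kappa t^2(1-\|h\|^2)+O(t^4)$, whence $\|h\|\le1$. The same perturbation with $(g,p)$ in place of $(h,v)$ gives $\|g\|\le1$.
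\end{proof}

The next lemma follows the method of Kurdyka \cite{kurdyka} and D'Acunto and Kurdyka \cite{dacunto}.

\begin{lemma}\label{lem:length}
Fix $T$, $d$ and the training distribution, and let $\kappa=0$. There is $C$ such that, for every $L>0$, each arc of a trajectory contained in $\{\|\Theta\|\le L\}$ has length at most $CL$.
\end{lemma}

\begin{proof}
The loss is definable in the real exponential field. For each value $\ell$ of $\cL$ on the ball, select definably a minimizer $\vartheta_L(\ell)$ of $\|\nabla\cL\|$ on the compact set $\{\|\Theta\|\le L,\ \cL=\ell\}$. By (R3), each coordinate of $\vartheta_L$ has a bounded number of monotone $C^1$ pieces. Hence $\int\|\vartheta_L'\|\,d\ell\le CL$. Differentiating $\cL(\vartheta_L(\ell))=\ell$ gives $1\le\|\nabla\cL(\vartheta_L)\|\,\|\vartheta_L'\|$ on these pieces. A nonconstant arc can be parametrized by $\ell$, and its length is
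\[
\int\frac{d\ell}{\|\nabla\cL(\Theta)\|}\le\int\frac{d\ell}{\|\nabla\cL(\vartheta_L)\|}\le\int\|\vartheta_L'\|\,d\ell.\qedhere
\]
\end{proof}

\section{Properties of stable points on long sequences}\label{app:stable}

Throughout this appendix Assumption~\ref{asm} holds and $\eps=T^{-1/2}$. The statements are deterministic and concern sequences of parameters indexed by $T$. Define
\[
b=\mu^\top u,\qquad\gamma_s=\eps\mu_s(u_s-b),\qquad\bar Z=\mu^\top Z,\qquad D=1+\eps\bar Z=\sum_s\frac{\mu_s\nu_s}{\pi_s}.
\]
Then $\gamma\in\cG$, $D\ge\min_s\mu_s$, and
\begin{equation}\label{eq:coord}
Q_s=\mu_s\frac{1+\eps Z_s}{D}=\mu_s\Big(1+\eps\frac{Z_s-\bar Z}D\Big),\qquad f=b+\frac{\gamma^\top Z}D.
\end{equation}
Call $X$ \emph{typical} if $\eps\|Z\|_\infty\le1/2$. For typical $X$ we have $D\ge1/2$ and $Q_s\le3\mu_s$. By the moment bounds, atypical sequences have probability $O(T^{-j})$ for every $j$. For all $X$,
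\begin{equation}\label{eq:fb}
|f-b|\le4\eps\|u\|\,\|Z\|.
\end{equation}
This follows from \eqref{eq:coord} for typical $X$, and from $|f-b|\le2\|u\|$ otherwise.

Let $R=\hE[rZ/D]$ and $M=\hE[rZZ^\top/D^2]$. Since $\hE[r(f-b)]=(u-b\one)^\top G^u$, equation \eqref{eq:coord} gives
\begin{align}
G_s^u&=\mu_s\big(\hE r+\eps(R_s-\mu^\top R)\big),\label{eq:Gu}\\
(u_s-b)G^u_s-G^a_s=\hE[rQ_s(f-b)]&=\mu_s\big((u-b\one)^\top G^u+\eps((M\gamma)_s-\mu^\top M\gamma)\big).\label{eq:Ga}
\end{align}
As $\hE r=\one^\top G^u$ and $\pi^\top R=0$, equation \eqref{eq:Gu} implies
\begin{equation}\label{eq:Rbound}
|\hE r|+\eps\|R\|\le C\max_s|G_s^u|/\mu_s.
\end{equation}

Call a sequence of parameters \emph{regular} if $(b,\gamma)$ is bounded and $\min_s\mu_s\ge T^{-C}$. For a regular sequence all the integrands above are polynomially bounded in $T$, so atypical $X$ are negligible. For typical $X$ we have $|1/D-1|\le2\eps\|Z\|$. Therefore
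\begin{equation}\label{eq:approx}
\hE r=\hE r_{b,\gamma}+O(\eps),\qquad R=\hE[r_{b,\gamma}Z]+O(\eps),\qquad M=\hE[r_{b,\gamma}ZZ^\top]+O(\eps).
\end{equation}

\begin{lemma}\label{lem:normal}
If a regular sequence satisfies $\max_s|G_s^u|/\mu_s=o(\eps)$, then $(b,\gamma)\to(b^*,\gamma^*)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Rbound}, $\hE r\to0$ and $R\to0$. By \eqref{eq:approx}, weak convergence and uniform integrability, every accumulation point of $(b,\gamma)$ satisfies $\Ei r_{b,\gamma}=0$ and $\Ei[r_{b,\gamma}Z]=0$. It is therefore the minimizer of $\cR$.
\end{proof}

\begin{lemma}\label{lem:chance}
If $d/\sqrt T\to\infty$ and $0<\kappa=o(\eps)$, then for large $T$ the limit of the flow satisfies
\begin{equation}\label{eq:chance}
\cL_\kappa\le\log2-c\eps.
\end{equation}
\end{lemma}

\begin{proof}
At initialization $\|u\|^2=o(\eps)$ and $\|\Theta_0\|\le C$. By \eqref{eq:fb} and $\hE y=O(\eps)$, we have $\hE[yf]=o(\eps)$. Hence
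\[
\cL_\kappa(\Theta_0)\le\log2-\tfrac12\hE[yf]+\tfrac18\hE f^2+C\kappa=\log2+o(\eps).
\]
On the ball $B$ of radius $1/4$ around $\Theta_0$, the vectors $a,u$ are bounded. So $\mu$ is bounded below, $b$ is bounded and $\gamma=O(\eps)$. Since $\gamma^*\neq0$, Lemma~\ref{lem:normal} excludes any subsequence of points of $B$ with $\|G^u\|=o(\eps)$. Thus $\|G^u\|\ge c\eps$ on $B$. Both singular values of $[v,p]$ are at least $1/2$ on $B$, so \eqref{eq:grad} gives $\|\nabla\cL_\kappa\|\ge\frac12\|G^u\|-C\kappa\ge c\eps$ there. The flow converges to a critical point, so it must leave $B$. In doing so it lowers the objective by at least $c\eps/4$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $c\eps^3\le\kappa=o(\eps^{3/2})$. Every sequence of stable points satisfying \eqref{eq:chance} is regular, and
\[
P+|\zeta|=O(\log T),\qquad V\ge cT^{1/4},\qquad\|h\|\to1,\qquad\mu^\top h\to0.
\]
\end{lemma}

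\begin{proof}
\emph{Step 1: $(b,\gamma)$ is bounded.} Suppose that, along a subsequence, $L=\|(b,\gamma)\|\to\infty$ and $(b,\gamma)/L\to(b',\gamma')$. By Assumption~\ref{asm}(iii), for some $\delta>0$ the open set $\{y(b'+\gamma'^\top Z)<-2\delta,\ \|Z\|<1/\delta\}$ has limiting probability above $\delta$. For large $T$ its training probability is also above $\delta$. On this set $D\to1$ uniformly, so $yf\le-\delta L$. Then $\cL\ge\delta^2L$, contradicting \eqref{eq:chance}.

\emph{Step 2: $P=O(\log T)$.} By \eqref{eq:chance}, $\|a\|,\|u\|\le\|\Theta\|^2\le2/\kappa\le CT^{3/2}$. Let $\delta_s=\max a-a_s$, so that $\mu_s\le Ce^{-\delta_s}$. Then
\[
|h_s|+|g_s|\le\kappa^{-1}(1+2\|u\|)\,\hE Q_s\le CT^3(e^{-\delta_s}+T^{-5}).
\]
Use this bound when $\delta_s\ge5\log T$, and $|h_s|,|g_s|\le1$ otherwise. We obtain
\begin{equation}\label{eq:log}
\sum_s(|h_s|+|g_s|)\delta_s\le C\log T.
\end{equation}
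In particular, $P=a^\top g=-\sum_sg_s\delta_s\le C\log T$.

\emph{Step 3: $V$ is large.} A constant predictor has loss at least the entropy of the label, which is $\log2-O(\eps^2)$. The logistic loss has second derivative at most $1/4$. Expanding it around $f$ and using \eqref{eq:fb},
\[
\log2-C\eps^2\le\hE\log(1+e^{-yb})\le\cL+\hE[r(f-b)]+\tfrac18\hE(f-b)^2\le\cL+C\kappa\|u\|+C\eps^2\|u\|^2.
\]
With \eqref{eq:chance} and $\kappa=o(\eps^{3/2})$, this gives $\|u\|\ge c\eps^{-1/2}$. By \eqref{eq:stat} and $\zeta^2\le PV$, we have $\|u\|\le V+\sqrt{PV}$. Hence $V\ge cT^{1/4}$ and $\zeta=o(V)$. The identities
\[
V=V\|h\|^2+\zeta g^\top h,\qquad b=V\mu^\top h+\zeta\mu^\top g
\]
now give $\|h\|\to1$ and $\mu^\top h\to0$.

\emph{Step 4: $\zeta=O(\log T)$.} The second identity gives $|\zeta\mu^\top h|\le(|\zeta b|+\zeta^2)/V\le C+P$. So $\mu^\top a=\zeta\mu^\top h+P\mu^\top g=O(\log T)$. Since $\sum_s\mu_s\delta_s\le C$, also $|\max a|=O(\log T)$. By \eqref{eq:log},
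\[
\zeta=a^\top h=(\max a)\one^\top h-\sum_sh_s\delta_s=O(\log T).
\]
Finally, $\|a\|\le|\zeta|+P=O(\log T)$, which gives $\min_s\mu_s\ge T^{-C}$.
\end{proof}

\begin{lemma}\label{lem:key}
In the setting of Lemma~\ref{lem:apriori}, assume also that $\|M\|=O(\kappa/\eps^2)$, and put $k=\eps^2M\gamma/\kappa$. Then:
\begin{enumerate}
\item $\|R\|=O(\kappa\eps^{-3/2})$, $(b,\gamma)\to(b^*,\gamma^*)$, and the limits in item 1 of Theorem~\ref{thm:main} hold.
\item At every accumulation point $(\mu,k)$, the vector $\mu$ minimizes $\mu'\mapsto k^\top\mu'+N(\mu')$ on $\Delta$.
\item If $k\to0$, then \eqref{eq:law} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Dividing \eqref{eq:Ga} by $\kappa$ and using \eqref{eq:stat}, we get
\[
Vh_s^2+(\zeta g_s-b)h_s-g_s=V\mu_s\beta_s,\qquad\beta_s:=1-\frac{b\one^\top h}V+\frac{k_s-\mu^\top k}{\eps V}.
\]
The $\beta_s$ are bounded, because $\|k\|\le C\|\gamma\|\le C\eps V$. By Lemma~\ref{lem:apriori},
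\[
|(\zeta g_s-b)h_s|\le C|h_s|\log T\le\frac{C\log T}{\sqrt V}(Vh_s^2+1)=o(1)(Vh_s^2+1).
\]
Therefore
\begin{equation}\label{eq:key}
(1+o(1))Vh_s^2=V\mu_s\beta_s+g_s+o(1),\qquad\text{and so}\qquad h_s^2\le C(\mu_s+1/V).
\end{equation}

\emph{Step 1: the token with the lowest score.} We claim that no token $s_0$ satisfies, along a subsequence,
\begin{equation}\label{eq:forbidden}
\mu_{s_0}\to0,\qquad\mu_{s_0}=O(\min_s\mu_s),\qquad g_{s_0}\ge-o(1).
\end{equation}
Suppose one does. Then $\|a\|\to\infty$. By \eqref{eq:stat}, $|\zeta|,P\le\|a\|$. Pass to a subsequence on which $h,g,\mu$ converge, and on which $a/\|a\|\to\hat a$, $\zeta/\|a\|\to x$ and $P/\|a\|\to z\ge0$. Keeping the same letters for the limits, we have
\[
\hat a=xh+zg,\qquad x=\hat a^\top h,\qquad h_s^2\le C\mu_s,\qquad\|h\|=1,\qquad\mu^\top h=0.
\]
In particular $h_{s_0}=0$. Since $a_{s_0}\le\min a+C$, we get $\min\hat a=\hat a_{s_0}=zg_{s_0}\ge0$. Thus $\hat a$ is a nonnegative unit vector, and its largest entry $\hat a_{\max}$ is positive.

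Let $J$ be the support of $h$. For $s\in J$ we have $\mu_s>0$, and hence $\hat a_s=\hat a_{\max}$. So $x=\hat a_{\max}\one^\top h$. Using $\one^\top g=0$,
\[
|J|\,\hat a_{\max}\le\one^\top\hat a=x\one^\top h=\hat a_{\max}(\one^\top h)^2.
\]
By the equality case of Cauchy--Schwarz, $h$ is a nonzero constant on $J$. This contradicts $\mu^\top h=0$ and proves the claim.

\emph{Step 2: two consequences.} First, $\min_s\mu_s\ge c/V$. Otherwise, along a subsequence, a token of least mass has $V\mu_s\to0$. By \eqref{eq:key} it satisfies \eqref{eq:forbidden}.

Second, $\liminf\beta_s\ge0$ for every $s$. Otherwise $\beta_s\le-c$ along a subsequence, and \eqref{eq:key} gives $cV\mu_s\le g_s+o(1)\le2$. Then $\mu_s\le C/V\le C\min_{s'}\mu_{s'}$ and $g_s\ge-o(1)$, which is again \eqref{eq:forbidden}.

\emph{Step 3: the regression.} By Step 2 and \eqref{eq:key}, $h_s^2\le C\mu_s$. So a token maximizing $|h_s|$ has $\mu_s\ge c$ and $|u_s-b|\ge cV$. Since $\gamma$ is bounded, $V\le C/\eps$. Consequently
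\[
\max_s\frac{|G_s^u|}{\mu_s}=\kappa\max_s\frac{|h_s|}{\mu_s}\le C\kappa\max_s\mu_s^{-1/2}\le C\kappa\sqrt V\le C\kappa\eps^{-1/2}=o(\eps).
\]
Now \eqref{eq:Rbound} gives the bound on $R$, and Lemma~\ref{lem:normal} gives $(b,\gamma)\to(b^*,\gamma^*)$. By \eqref{eq:coord} and regularity, $\hE(f-b^*-\gamma^{*\top}Z)^2\to0$. Also $\eps\mu_su_s=\gamma_s+\eps\mu_sb\to\gamma_s^*$.

\emph{Step 4: the attention masses.} Since $\|\gamma\|\le C\eps V$ and $\gamma^*\ne0$, the quantity $\eps V$ is bounded away from zero. Take any subsequence on which $\mu,k,h$ converge and $\eps V\to\bar V$. Along it, \eqref{eq:stat} gives $\eps u\to\bar Vh$ and $\|E_s\|^2/\|\mE\|^2\to h_s^2$. By \eqref{eq:key} and Step 2, the limits satisfy
\begin{equation}\label{eq:limit}
\gamma_s^*=\bar V\mu_sh_s,\qquad h_s^2=\mu_s\beta_s,\qquad\beta_s=1+\frac{k_s-\mu^\top k}{\bar V}\ge0.
\end{equation}
If $\gamma_s^*=0$, the first two equations force $h_s=0$. This completes item 1, and shows that $N(\mu)=\bar V\|h\|=\bar V$.

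If $\mu_s>0$, then $\partial_sN(\mu)=-(\gamma_s^*)^2/(\mu_s^3\bar V)=-\bar V\beta_s$. If $\mu_s=0$, then $\gamma_s^*=0$ and $\partial_sN(\mu)=0\ge-\bar V\beta_s$. Hence
\[
k_s+\partial_sN(\mu)\ge k_s-\bar V\beta_s=\mu^\top k-\bar V,
\]
with equality on the support of $\mu$. These are the optimality conditions of the convex problem in item 2.

If $k=0$, then \eqref{eq:limit} reads $h_s^2=\mu_s$ and $\gamma_s^*=\bar Vh_s^3$. Since $\|h\|=1$, we get $\bar V=\Gamma^{3/2}$, and \eqref{eq:law} follows.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemmas~\ref{lem:stable} and~\ref{lem:chance}, the flow converges, and with probability tending to one its limit is a stable point satisfying \eqref{eq:chance}. Take any sequence of such limits. It is regular by Lemma~\ref{lem:apriori}, so \eqref{eq:approx} gives $\|M\|=O(1)$. Since $\kappa/\eps^2\to\tau>0$, Lemma~\ref{lem:key} applies. Then $M\gamma\to\omega$ by \eqref{eq:approx}, so $k\to\omega/\tau$, with $k\to0$ if $\tau=\infty$. All three items follow along the chosen sequence. As the sequence was arbitrary, they hold in probability. \qed

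\subsection{Proof of Theorem~\ref{thm:nb}}\label{app:nb}

\emph{Step 1: estimates on the data.} Given $y$, we can write $Z=y\theta+\eps\sum_{i=1}^TY_i$, where the $Y_i$ are independent, centered and uniformly bounded, with covariance $\Sigma+O(\eps)$. So all population moments of $Z$ are bounded. The training law of $(Z,y)$ converges weakly to $\mathbb P_\infty$, in probability. Under $\mathbb P_\infty$, each conditional law of $Z$ has full support on $\pi^\perp$. This gives Assumption~\ref{asm}(iii).

For every $K$ and every monomial $\varphi$, we claim that
\begin{equation}\label{eq:uniform}
\sup_{\|(b,\gamma)\|\le K}\big|(\hE-\Ei)[r_{b,\gamma}\varphi(Z)]\big|=O_{\mathbb P}(\eps).
\end{equation}
For the population law, replace the $Y_i$ one at a time by $\mathcal N(0,\Sigma)$ vectors, as in Lindeberg's method. The derivatives of the test function grow polynomially, uniformly in $(b,\gamma)$. So a third-order Taylor expansion bounds each replacement by $O(\eps^3)$, and the total is $O(T\eps^3)=O(\eps)$. For the sampling error, each partial derivative in $(b,\gamma)$ is a centered average with variance $O(1/n)$. Its Sobolev norm of order $m+1$ on the ball is thus $O_{\mathbb P}(n^{-1/2})=O_{\mathbb P}(\eps)$, and this norm controls the supremum. This proves \eqref{eq:uniform}. The case $(b,\gamma)=0$, $\varphi=1$ gives $\hE y=O_{\mathbb P}(\eps)$.

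The exact log-odds of \eqref{eq:nb} are
\[
f^*=2T\sum_s\nu_s\,\mathrm{artanh}(\eps\theta_s)=F+\eps b_0+O\big(\eps^2(1+\|Z\|)\big),\qquad b_0=\tfrac23\sum_s\pi_s\theta_s^3.
\]
Let $r^*=\frac{1+y}2-\sigma(f^*)$ and $\xi_T=\hE[r^*U]/\eps$. Given $X$, the variable $r^*$ has mean zero and variance $\sigma'(f^*)$. By Lyapunov's central limit theorem, $\xi_T$ converges in distribution to $\mathcal N(0,\lambda A)$. For the population law, $\xi_T=0$.

Fix $\delta>0$. By a union bound over the countably many estimates above, there are events of probability at least $1-\delta$ on which they all hold with deterministic constants and rates, and on which $\xi_T$ is bounded. Take any sequence of datasets in these events, and any corresponding sequence of stable limits satisfying \eqref{eq:chance}. Assumption~\ref{asm} and Lemma~\ref{lem:apriori} apply to it.

\emph{Step 2: $M=O(\eps)$.} The law $\mathbb P_\infty$ is invariant under $(Z,y)\mapsto(-Z,-y)$, and $r_{0,\gamma}$ is odd under this map. Hence, for every $\gamma$,
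\[
\Ei r_{0,\gamma}=0,\qquad\Ei[r_{0,\gamma}ZZ^\top]=0.
\]
Since $\hE r=\kappa\one^\top h=o(\eps)$, equations \eqref{eq:approx} and \eqref{eq:uniform} give $\Ei r_{b,\gamma}=O(\eps)$. On bounded sets $\partial_b\Ei r_{b,\gamma}\le-c$, so $b=O(\eps)$. Using \eqref{eq:approx} and \eqref{eq:uniform} again, $M=O(\eps)=O(\kappa/\eps^2)$. Lemma~\ref{lem:key} now gives item 1 of Theorem~\ref{thm:main}. If $\tau=\infty$, then $k=O(\eps^3/\kappa)\to0$, and \eqref{eq:law} holds.

\emph{Step 3: the case $\tau<\infty$.} Now $\|R\|=O(\eps^{3/2})$. By \eqref{eq:approx} and \eqref{eq:uniform}, $\nabla\cR(b,\gamma)=O(\eps)$. The Hessian of $\cR$ is positive definite, so $b'=b/\eps-b_0$ and $\gamma'=(\gamma-\gamma^*)/\eps$ are bounded. For typical $X$, up to errors $O(\eps^2(1+\|Z\|)^4)$,
\[
\frac{\gamma^\top Z}{D^2}=F+\eps(\gamma'^\top Z-2F\bar Z),\qquad r=r^*-\eps\sigma'(F)(b'+\gamma'^\top Z-F\bar Z).
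\]
For every monomial $\varphi$ we have $\hE[r\varphi(Z)]\to\Ei[r_{0,\gamma^*}\varphi(Z)]=0$, because $\mathbb P_\infty(y=1\mid Z)=\sigma(F)$. The first expansion therefore gives $M\gamma=\hE[rFZ]+o(\eps)$. Since $\hE r=o(\eps)$, this equals $\hE[rU]+o(\eps)$. The second expansion gives
\[
M\gamma/\eps=\xi_T-\Ei\big[\sigma'(F)(b'+\gamma'^\top Z-F\bar Z)U\big]+o(1).
\]
The term with $b'$ vanishes because $\Ei[\sigma'(F)U]=0$. The term with $\gamma'$ is odd in $Z$ and vanishes too. Finally, $F\bar Z$ equals $U^\top\mu$ plus a constant. Hence
\[
\tau k=\xi_T+A\mu+o(1).
\]
By Lemma~\ref{lem:key}, at every accumulation point $(\mu,\xi)$ of $(\mu,\xi_T)$, the vector $\mu$ minimizes $\mu'\mapsto(\xi+A\mu)^\top\mu'+\tau N(\mu')$. This is the optimality condition for \eqref{eq:prog2}.

For nonzero $x\in\cG$, the quadratic form $F\,x^\top Z$ is not constant on $\pi^\perp$, so $x^\top Ax>0$. Thus \eqref{eq:prog2} is strongly convex on $\Delta$. Its solution $\mu^*(\xi)$ is unique and continuous in $\xi$. We have shown that $\mu-\mu^*(\xi_T)\to0$ along the chosen sequence. Since the sequence and $\delta$ were arbitrary, this holds in probability. The continuous mapping theorem concludes the proof. \qed

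\subsection{Proof of Corollary~\ref{cor:threshold}}\label{app:cor}

Let $\vartheta=\sum_s\pi_s\theta_s^2$. Under $\mathbb P_\infty$ we have $Z=F\theta/(2\vartheta)+Z^\perp$, where $Z^\perp\sim\mathcal N(0,\Sigma-\theta\theta^\top/\vartheta)$ is independent of $F$. So $U$ is $FZ^\perp$ plus a function of $F$ times $\theta$. It follows that $A-\cI\Sigma$ is a multiple of $\theta\theta^\top$.

With $\xi=0$, the program \eqref{eq:prog2} is invariant under the symmetry. Its unique solution $\mu$ therefore satisfies $\theta^\top\mu=0$. With $w_s=\mu_s/\pi_s$, this gives $(A\mu)_s=\cI(w_s-1)$. The optimality conditions say that, for some $\bar w$,
\[
w_s+(\tau/\cI)\,\partial_sN(\mu)\ge\bar w,\qquad\text{with equality if }w_s>0.
\]
If $\theta_s=0$, this means $w_s=\max\{\bar w,0\}$. If $\theta_s\ne0$, it is \eqref{eq:quartic} with $\Lambda=4\tau/(\cI N(\mu))$ and $w_s>\max\{\bar w,0\}$. In both cases $w_s$ is the largest root. Averaging the conditions against $\mu$ and using $\mu^\top\nabla N=-N$ gives
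\[
\bar w=\sum_s\pi_sw_s^2-\tau N(\mu)/\cI.
\]
Thus $\bar w$ is continuous in $\tau$. As $\tau\to\infty$, it tends to $-\infty$, because $N\ge\|\gamma^*\|$. As $\tau\to0$, it tends to $1$: since $A\pi=0$, we have $\frac12(\mu-\pi)^\top A(\mu-\pi)\le\tau N(\pi)$, so $\mu\to\pi$.

Suppose $\bar w=0$. Then $w_s=(\Lambda\theta_s^2/\pi_s)^{1/4}$. With $S=\sum_s\pi_s^{3/4}|\theta_s|^{1/2}$, the normalization $\sum_s\pi_sw_s=1$ gives $\Lambda=S^{-4}$, and then $N^2=4S^2\sum_s\pi_s^{1/2}|\theta_s|$. Hence $\tau=\Lambda\cI N/4=\tau_c$. So $\bar w$ vanishes exactly at $\tau_c$. It is positive for $\tau<\tau_c$ and negative for $\tau>\tau_c$, which proves the threshold.

Both $w^3(w-\bar w)$ and $w(w-\bar w)$ are strictly increasing for $w\ge\max\{\bar w,0\}$. The first fact shows that $w_s$ increases with $|\theta_s|$. For $\theta_s\ne0$, the limit of $u_s/\sqrt T$ is $2\theta_s/w_s$. Its square is $4\pi_sw_s(w_s-\bar w)/\Lambda$, so the second fact gives the claim on values. \qed

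\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Here constants may depend on the distribution and the initialization, but not on time. Let $u_s^*=T\log(q_1(s)/q_{-1}(s))$. This vector is not constant, and $\mathbb P(y=1\mid X)=\sigma(f^*)$ with $f^*=\nu^\top u^*$. Steps 1--4 concern the population loss.

\emph{Step 1: an inequality for the lowest scores.} On the constant sequence $[s,\dots,s]$ we have $f=u_s$, and both labels have positive probability. The loss does not increase, so $u$ stays bounded. Let $W=\sum_s\nu_se^{a_s}$. Then $\sum_se^{-a_s}Q_s(u_s^*-f)=(f^*-f)/W$. Multiplying by $r$ and taking expectations,
\begin{equation}\label{eq:identity}
\sum_se^{-a_s}\big(G_s^a+(u_s^*-u_s)G_s^u\big)=\hE\Big[\frac{(\sigma(f^*)-\sigma(f))(f^*-f)}W\Big].
\end{equation}
This is a form of the classical monotonicity of linear-fractional functions along segments \cite{boyd}. The integrand on the right is nonnegative. Keeping only the constant sequences bounds the right side below by $c\sum_se^{-a_s}(u_s^*-u_s)^2$. Also $(u_s^*-u_s)G_s^u\le c(u_s^*-u_s)^2+(G_s^u)^2/(4c)$. With $\eta_s=e^{-a_s}/\sum_{s'}e^{-a_{s'}}$, we conclude that
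\begin{equation}\label{eq:eta}
\eta^\top G^a\ge-C\|G\|^2.
\end{equation}

\emph{Step 2: a conservation law.} By \eqref{eq:grad}, the matrix $H=pp^\top+vv^\top-\mE^\top\mE$ is constant in time, as usual for linear factors \cite{du}. At initialization $\ker\mE$ has dimension at least two. The projections of $p$ and $v$ onto it are almost surely linearly independent, so $H$ has two positive eigenvalues. Since $pp^\top+vv^\top\succeq H$, both singular values of $[v,p]$ stay above some $c>0$. Hence, with $\rho=\|p\|$,
\begin{equation}\label{eq:energy}
\rho\ge c,\qquad\|G\|\le C\|\dot\Theta\|,\qquad\int_0^\infty\|G\|^2dt<\infty.
\end{equation}
The identity $v^\top Hv=\zeta^2+V^2-\|u\|^2$ shows that $V$ and $\zeta$ are bounded. Let $x=a/\rho$ and $\Pi=I-pp^\top/\rho^2$. From $\mE^\top\mE=pp^\top+vv^\top-H$ we get
\[
\|\mE\Pi\|\le C,\qquad\|x\|^2=\rho^2+O(1),\qquad\|\Theta\|\le C\rho.
\]

\emph{Step 3: the trajectory is bounded.} By \eqref{eq:grad}, $\dot\rho=x^\top G^a$ and $\dot a=\zeta G^u+\rho^2G^a+\mE\mE^\top G^a$. Since $\mE\mE^\top=xx^\top+\mE\Pi\mE^\top$,
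\[
\dot x=\frac{\dot a-x\dot\rho}{\rho}=\rho G^a+O(\|G\|/\rho).
\]
Let $\psi=\rho^{-1}\log\sum_se^{-\rho x_s}$, so that $x_s\ge-\psi$ for every $s$. Its gradient in $x$ is $-\eta$. Its derivative in $\rho$ is $\rho^{-2}\sum_s\eta_s\log\eta_s=O(\rho^{-2})$. Using \eqref{eq:eta}, $|\dot\rho|\le C\rho\|G\|$ and $\one^\top G^a=0$, we obtain
\begin{equation}\label{eq:psi}
\dot\psi\le C\rho\|G\|^2+C\|G\|/\rho,\qquad|\one^\top\dot x|\le C\|G\|/\rho.
\end{equation}
Suppose $\rho$ is unbounded. For large $L$, let $t_2$ be the first time at which $\rho=L$, and let $t_1$ be the last earlier time at which $\rho=\sqrt L$. Then $t_1\to\infty$ as $L\to\infty$. By \eqref{eq:energy} and Lemma~\ref{lem:length},
\[
\int_{t_1}^{t_2}\rho\|G\|^2dt\le L\int_{t_1}^\infty\|G\|^2dt=o(L),\qquad\int_{t_1}^{t_2}\frac{\|G\|}\rho\,dt\le\frac C{\sqrt L}\int_{t_1}^{t_2}\|\dot\Theta\|\,dt\le C\sqrt L.
\]
At time $t_1$, both $\psi$ and $\one^\top x$ are $O(\sqrt L)$. Integrating \eqref{eq:psi}, at time $t_2$ we have $x_s\ge-o(L)$ for all $s$ and $\one^\top x=o(L)$. So $\|x\|=o(L)$, contradicting $\|x\|^2=L^2+O(1)$. Therefore $\rho$ is bounded, and so is $\Theta$.

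\emph{Step 4: the limit.} By (R1) the flow converges to a critical point $\Theta_\infty$, at which $G=0$ by \eqref{eq:energy}. Then \eqref{eq:identity} gives $f=f^*$ on every sequence. The constant sequences give $u=u^*$. If $u_s^*\ne u_{s'}^*$, consider a sequence with one copy of $s$ and $T-1$ copies of $s'$. There $f=f^*$ forces $Q_s=1/T$, that is, $a_s=a_{s'}$. Since $u^*$ is not constant, all scores are equal. This proves item 1.

\emph{Step 5: finite samples.} Write $\cL=\Phi(\phi)$, where $\phi\in\R^m\times\cG$ consists of $u$ and the centered scores. At $\phi^*=(u^*,0)$, the Hessian of $\Phi$ in a direction $(u',a')$ is
\[
\hE\Big[\sigma'(f^*)\Big(\sum_s\nu_s\big(u_s'+a_s'(u_s^*-f^*)\big)\Big)^2\Big].
\]
The sequences used in Step 4 show that this vanishes only if $u'=0$ and $a'=0$. Almost surely, the empirical losses $\Phi_n$ converge to $\Phi$ in $C^2$ on compact sets, since $\cS^T$ is finite. For large $n$ they are therefore uniformly strongly convex on a fixed ball around $\phi^*$, with interior minimizers $\phi_n\to\phi^*$.

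Take a small fixed ball $B$ around $\Theta_\infty$. Since $[v,p]$ has full rank there, the empirical loss $\cL^{(n)}$ satisfies
\[
\|\nabla\cL^{(n)}\|^2\ge c\|\nabla\Phi_n\|^2\ge c\big(\cL^{(n)}-\Phi_n(\phi_n)\big)\qquad\text{on }B.
\]
So an arc of the empirical flow that starts at $\Theta$ and stays in $B$ has length at most $C(\cL^{(n)}(\Theta)-\Phi_n(\phi_n))^{1/2}$. Choose $t_0$ large, and then $n$ large. By continuous dependence on the vector field, the empirical trajectory at time $t_0$ is then so close to $\Theta_\infty$ that it cannot leave $B$. It converges to a critical point in $B$, where $\phi=\phi_n$. This proves item 2. \qed

\end{document}
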